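\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bg}{{\bf g}}
\newcommand{\be}{{\bf e}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bI}{{\bf I}}
\newcommand{\T}{^{\rm T}}

\begin{document}

\title{A Sharp Complexity Threshold for Local Minima of Weakly Convex Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse logistic regression with the minimax concave penalty is NP-hard to solve globally, so one settles for a local minimum. In this work we ask when a local minimum can be computed. The answer depends on one number $\kappa$, the largest curvature of the loss along a coordinate divided by the concavity of the penalty. For data that have a unique maximum likelihood estimate, approximating a local minimum takes polynomial time for every fixed $\kappa<1$, is PLS-complete for $\kappa=1$, and is NP-hard for every fixed $\kappa>1$. In the last case even computing a critical point to high accuracy is CLS-hard. Thus the strongly nonconvex penalties are the tractable ones, and the constant $1/8$ in a local optimality theorem of Shen and Gu marks an exact computational boundary. The landscape changes at the same place: there are at most $2^d$ locally optimal values for $\kappa\le1$, and arbitrarily many with two features for $\kappa>1$. We also characterize when the problem is convex, and show that for unrestricted data it is NP-hard to decide whether a local minimum exists.
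\end{abstract}

\section{Introduction}

Logistic regression fits a linear classifier to samples ${\bf x}^{(i)}\in\reals^d$ with labels $y^{(i)}\in\{0,1\}$, $i=1,\ldots,N$. In terms of the signed samples $\bz_i=(2y^{(i)}-1){\bf x}^{(i)}$, its loss is
\[
l(\bt)=\sum_{i=1}^N\ell(\bz_i\T\bt),\qquad \ell(u)=\log(1+e^{-u}).
\]
To select few features, Shen and Gu \cite{ShenGu} study the problem
\begin{equation}\label{main}
\mbox{minimize}\quad f(\bt)=l(\bt)+\beta\sum_{j=1}^dF(\theta_j),
\end{equation}
where $\beta>0$ and $F$ is weakly convex. Their principal example, and the subject of this work, is the minimax concave penalty (MCP) \cite{Zhang} with nonconvexity parameter $\zeta>0$,
\[
F(t)=\begin{cases}|t|-\zeta t^2,&|t|\le\tau,\\ 1/(4\zeta),&|t|>\tau,\end{cases}
\qquad \tau=\frac1{2\zeta}.
\]

The general necessary and sufficient conditions for local optimality in \cite{ShenGu} do not match. The gap is closed in \cite[Theorem 6]{ShenGu} under the hypothesis
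\begin{equation}\label{SG}
\beta\zeta>\tfrac18\|{\bf X}\|^2,\qquad {\bf X}=({\bf x}^{(1)},\ldots,{\bf x}^{(N)}).
\end{equation}
This hypothesis is unusual, because it asks for a \emph{large} amount of nonconvexity. Is it a convenience of the proof, or does it separate the problems whose local minima can be found from those whose local minima cannot?

We show that it is a true boundary. The quantity that matters is the \emph{curvature ratio}
\begin{equation}\label{kappa}
\kappa=\frac{1}{8\beta\zeta}\max_j\sum_{i=1}^N\big(x^{(i)}_j\big)^2\ \le\ \frac{\|{\bf X}\|^2}{8\beta\zeta}.
\end{equation}
In the common statistical convention, where the loss is averaged, each feature has mean square one, and the MCP has concavity $1/\gamma$, we have $\kappa=\gamma/4$.

We say that the data \emph{overlap} if no $\bv\ne{\bf0}$ satisfies $\bz_i\T\bv\ge0$ for all $i$. This is the classical condition for a unique maximum likelihood estimate \cite{Albert}, and it can be checked by linear programming. It makes $l$ strictly convex and coercive, so that \eqref{main} has a minimizer. A point is \emph{$\delta$-critical} if $\|\nabla l(\bt)+\beta{\bf h}\|_\infty\le\delta$ for some ${\bf h}$ with $h_j=F'(\theta_j)$ when $\theta_j\ne0$ and $|h_j|\le1$ when $\theta_j=0$. It is \emph{critical} if this holds with $\delta=0$.

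\begin{definition}
An instance consists of rational overlapping data and positive rationals $\beta,\zeta,\delta$, all written in binary. The task \textsc{LocalMin} is to return a rational point within $\ell_\infty$ distance $\delta$ of a local minimum of \eqref{main}. The task \textsc{Critical} is to return a rational $\delta$-critical point.
\end{definition}

\subsection{Contribution and outline}

The main results are collected in Table~\ref{tab:summary}. The lower bounds in it hold even when all features have the same norm.

\begin{table}[h]
\caption{Problem \eqref{main} on overlapping data, for a fixed curvature ratio.}
\centering
\begin{tabular}{lccc}
\toprule
&$\kappa<1$&$\kappa=1$&$\kappa>1$\\ \midrule
testing local optimality&first order test&first order test&coNP-hard\\
number of locally optimal values&at most $2^d$&at most $2^d$&unbounded for $d=2$\\
\textsc{LocalMin}&polynomial time&PLS-complete&NP-hard\\
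\textsc{Critical}&polynomial time&in PLS&CLS-hard\\ \bottomrule
\end{tabular}
\label{tab:summary}
\end{table}

\begin{itemize}
\item Section~\ref{sec:landscape} describes the landscape. We characterize convexity, characterize the local minima for $\kappa\le1$, and show that their number is not controlled by $d$ for $\kappa>1$. We also show that the overlap assumption cannot be dropped.
\item Section~\ref{sec:method} shows that for $\kappa<1$ a stepwise method finds a local minimum with at most $1+4d/(1-\kappa)$ unpenalized fits, and that each fit can be carried out to the required accuracy in polynomial time. No assumption on conditioning is made.
\item Section~\ref{sec:hard} proves the hardness results for $\kappa\ge1$. They imply that the constant $1/8$ in \eqref{SG} cannot be lowered.
\end{itemize}

\subsection{Notations}

We write $\sigma(u)=1/(1+e^{-u})$, so that $\ell'(u)=-\sigma(-u)$ and $\ell''(u)=\frac14(1-\tanh^2(u/2))$. The number $\bz_i\T\bt$ is the \emph{margin} of sample $i$, $z_{ij}$ is the $j$th entry of $\bz_i$, and ${\bf Z}$ is the matrix with rows $\bz_i\T$. Data sets are specified by their signed samples. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\be_j$ is a coordinate vector, and ${\bf1}$ is the vector of ones. Local minima need not be strict. The penalty paid by a large coefficient is
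\[
\lambda=\beta/(4\zeta)=\beta\tau/2=\beta\zeta\tau^2.
\]

\section{Related works}\label{sec:related}

\subsection{Complexity of nonconvex sparse estimation}

Global minimization with a concave penalty is strongly NP-hard for a wide class of losses \cite{Chen}. Results on local solutions have mostly been positive. For $\ell_p$ minimization under linear constraints, a local minimum can be found in polynomial time \cite{Ge}. For folded concave least squares, a second order necessary condition can be met to accuracy $\delta$ in time polynomial in $1/\delta$ \cite{Liu}. Under restricted strong convexity, all stationary points are statistically accurate \cite{Loh}. For problem \eqref{main}, proximal gradient descent drives the first order residual to zero \cite{ShenGu}. None of these results decides whether an actual local minimum of \eqref{main} can be approximated in polynomial time, and we know of no earlier result that does.

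\subsection{Exact relaxations and stepwise regression}

Comparing the concavity of a penalty with the norms of the features is a known idea. It governs the convexity of coordinate descent subproblems \cite{Breheny} and the exactness of continuous relaxations of the $\ell_0$ penalty \cite{Soubies,Essafri}. Our Theorem~\ref{thm:local} applies this idea to sharpen \cite[Theorem 6]{ShenGu}. The method in Section~\ref{sec:method} is a form of Efroymson's stepwise regression, whose termination Miller proved with a potential function \cite{Miller}. What we add is a polynomial bound on its running time and the fact that this bound stops exactly where hardness begins.

\subsection{Local search and quadratic programs}

The class PLS contains the local search problems whose improving steps take polynomial time \cite{JPY}. Its subclass CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and captures gradient descent \cite{FGHS1}. Neither is believed to be solvable in polynomial time. As usual, a task belongs to PLS if it reduces to a PLS problem. We use three known results.
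\begin{itemize}
\item[(R1)] Given a graph with nonnegative integer weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex \cite{SY}.
\item[(R2)] Given a rational symmetric $\bQ$, a rational $\bc$, and $\epsilon_0>0$ in binary, it is CLS-complete to find an $\epsilon_0$-KKT point of $\frac12\bw\T\bQ\bw+\bc\T\bw$ on $[0,1]^n$ \cite{FGHS2}. This is a point of the box with $(\bQ\bw+\bc)_j\le\epsilon_0$ whenever $w_j>0$, and $(\bQ\bw+\bc)_j\ge-\epsilon_0$ whenever $w_j<1$.
\item[(R3)] If a graph has adjacency matrix ${\bf A}$ and independence number $\alpha$, the minimum of $\bw\T({\bf A}+\bI)\bw$ on the unit simplex is $1/\alpha$ \cite{MS}.
\end{itemize}
For quadratic programs, testing local optimality is hard by Murty and Kabadi \cite{MK}, and approximating a local minimum is hard by Ahmadi and Zhang \cite{AZ}. Our NP-hardness proof follows their use of copositive matrices. Here the constraints must be produced by the penalty, the loss is not quadratic, and $\kappa$ is prescribed.

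\section{The landscape of weakly convex sparse logistic regression}\label{sec:landscape}

\subsection{Convexity}

For least squares with a design of full rank, a small $\zeta$ gives a convex problem. One might therefore expect \eqref{main} to become convex for large $\kappa$. It is shown in \cite[Theorem 1]{ShenGu} that this fails when ${\bf X}$ is rank deficient. In fact it nearly always fails. Let $P_j$ be the set of samples whose only nonzero feature is the $j$th.

\begin{theorem}\label{thm:convex}
Problem \eqref{main} is convex if and only if $\sum_{i\in P_j}z_{ij}^2\,\ell''(z_{ij}\tau)\ge2\beta\zeta$ for every $j$.
\end{theorem}

\begin{remark}
If some feature never occurs alone, the problem is nonconvex for all $\beta,\zeta>0$, however many samples there are.
\end{remark}

\begin{proof}
Let $h_j(t)=\sum_{i\in P_j}\ell(z_{ij}t)+\beta F(t)$. Since $\ell''$ is even and decreasing on $[0,\infty)$, the stated inequality is equivalent to the convexity of $h_j$. The function $f(\bt)-\sum_jh_j(\theta_j)$ is convex, which gives sufficiency.

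Conversely, choose $\bv$ with $v_j=0$ and $\bz_i\T\bv\ne0$ for every sample that has a nonzero feature other than the $j$th. We have $\ell(u)-\max(-u,0)\to0$ as $|u|\to\infty$. Hence, after an affine function of $t$ is subtracted, $f(t\be_j+s\bv)$ converges pointwise to $h_j(t)$ as $s\to\infty$. If $f$ is convex, so is the limit.
\end{proof}

\subsection{Local optimality conditions}

The next theorem replaces \eqref{SG} by the weaker hypothesis $\kappa\le1$.

\begin{theorem}\label{thm:local}
Let $\kappa\le1$. Then $\bt^\ast$ is a local minimum of \eqref{main} if and only if every $j$ satisfies one of the following.
\begin{itemize}
\item $\theta_j^\ast=0$ and $|\nabla_jl(\bt^\ast)|<\beta$;
\item $|\theta_j^\ast|>\tau$ and $\nabla_jl(\bt^\ast)=0$.
\end{itemize}
In particular, $f$ has at most $2^d$ locally optimal values.
\end{theorem}

\begin{proof}
If the conditions hold, the convexity of $l$ gives, for $\bt$ near $\bt^\ast$,
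\[
f(\bt)-f(\bt^\ast)\ge\sum_{j:\,\theta_j^\ast=0}\big(\beta-|\nabla_jl(\bt^\ast)|-\beta\zeta|\theta_j|\big)|\theta_j|\ge0.
\]

Conversely, let $\bt^\ast$ be a local minimum, and let $\phi(t)$ be the value of $f$ when $\theta_j^\ast$ is replaced by $t$. For $0<|t|<\tau$ we have $\phi''(t)=\sum_iz_{ij}^2\ell''(u_i(t))-2\beta\zeta\le0$, where $u_i(t)$ are the margins. Equality requires $u_i(t)=0$ for a sample with $z_{ij}\ne0$, so it holds at finitely many points at most. Thus $\phi$ is strictly concave on $[0,\tau]$ and on $[-\tau,0]$. On such an interval a local minimum must be an endpoint with positive inward derivative. This excludes $\pm\tau$, where $\phi$ is differentiable, and at $0$ it gives $|\nabla_jl(\bt^\ast)|<\beta$. For $|\theta_j^\ast|>\tau$ the condition is $\phi'(\theta_j^\ast)=0$.

Finally, a local minimum with support $S$ minimizes $l$ among vectors supported in $S$, and its penalty is $\lambda|S|$. So $S$ determines its value.
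\end{proof}

\subsection{Number of local optima}

The constructions in this part and in Section~\ref{sec:hard} use the following identity. Take $\zeta=1/2$, so that $\tau=1$, and define $\bb$ and $\bM$ by
\begin{equation}\label{moments}
\sum_i\bz_i=2\beta\bb,\qquad\sum_i\bz_i\bz_i\T=4\beta\bM.
\end{equation}
Then $\kappa=\max_jM_{jj}$. Write $\ell(u)=\log2-u/2+u^2/8+r(u)$, where $r(u)=\log\cosh(u/2)-u^2/8$. From $|\tanh s-s|\le|s|^3/3$ we get $|r'(u)|\le|u|^3/48$. With $\psi(t)=F(t)-t+t^2/2$,
\begin{equation}\label{split}
f(\bt)=N\log2+\beta\Big[\sum_j\psi(\theta_j)+\tfrac12\bt\T(\bM-\bI)\bt+({\bf1}-\bb)\T\bt\Big]+\sum_ir(\bz_i\T\bt).
\end{equation}
The function $\psi$ is convex, vanishes on $[0,1]$, and satisfies
\begin{equation}\label{psi}
\psi'(t)\le-2\ \ (t<0),\qquad\partial\psi(0)=[-2,0],\qquad\psi'(t)=\max(t-1,0)\ \ (t>0).
\end{equation}

\begin{theorem}\label{thm:count}
For every $\kappa>1$ and every $m$, there are $\beta,\zeta>0$ and overlapping data with two features of equal norm and curvature ratio $\kappa$, for which $f$ has at least $m$ distinct locally optimal values.
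\end{theorem}

\begin{remark}
This does not happen for least squares with the MCP. That objective is quadratic on each of $5^d$ pieces, so it has at most $5^d$ critical values.
\end{remark}

\begin{proof}
Let $h=1/(2m+2)$, $t_i=ih$, $q(t)=(m+\frac34)t-t^2/(2h)$, and $p(t)=\sum_{i=1}^m\max(t_i-t,0)+q(t)$. At each $t_i$, $1\le i\le m$, the left and right derivatives of $p$ are $-1/4$ and $3/4$, and consecutive values $p(t_i)$ differ by $h/4$. Choose disjoint closed intervals $I_i\subset(0,1/2)$, centered at the $t_i$, on which $t_i$ is the unique minimizer of $p$. The function
\[
p_A(t)=\sum_{i=1}^m\ell(A(t-t_i))+Aq(t)
\]
satisfies $|p_A/A-p|\le m/A$. Fix $A$ so large that $p_A$ attains its minimum on each $I_i$ only in the interior, and these $m$ minimum values are distinct.

Start with the samples ${\bf a}_i=A(-2t_i,1+2t_i)\T$. On the line $\bt=(t+\frac12,t)$ their margins are $A(t-t_i)$. Since $\ell-r$ is a quadratic polynomial, there are $c_1,c_2$ such that
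\[
G(\bt)=\sum_{i=1}^mr({\bf a}_i\T\bt)+c_1\theta_1\theta_2+c_2\theta_2
\]
equals $p_A(t)$ on this line, up to an additive constant. For large $\beta$, prescribe
\[
M_{11}=M_{22}=\kappa,\qquad M_{12}=1-\kappa+\frac{c_1}{\beta},\qquad{\bf1}-\bb=\Big(-\frac{\kappa-1}2,\ \frac{\kappa-1}2+\frac{c_2}\beta\Big)\T .
\]
To achieve \eqref{moments}, add $K$ copies of $\bv/K$, where $\bv=2\beta\bb-\sum_i{\bf a}_i$. The matrix $4\beta\bM-\sum_i{\bf a}_i{\bf a}_i\T-\bv\bv\T/K$ is positive definite when $\beta$ and then $K$ are large. Write it as $\bw_1\bw_1\T+\bw_2\bw_2\T$, and add $K$ copies of each of $\pm\bw_1/\sqrt{2K}$ and $\pm\bw_2/\sqrt{2K}$. The data now overlap and satisfy \eqref{moments}.

For fixed $\beta$ the added samples have $\sum\|\bz_i\|^4=O(1/K)$. We may thus choose $K$ so that they contribute at most $1/\beta$, in absolute value, to the last sum in \eqref{split} on $[0,1]^2$. On that square,
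\[
f(\bt)=\mbox{constant}+\tfrac12\beta(\kappa-1)\big(\theta_1-\theta_2-\tfrac12\big)^2+G(\bt)+O(1/\beta).
\]
Let $\beta\to\infty$. Every limit point of minimizers of $f$ on $[0,1]\times I_i$ lies on the line and minimizes $p_A$ on $I_i$, so it is interior to the rectangle. Up to a common constant, the minimum values converge to those of $p_A$. For large $\beta$ we obtain $m$ local minima with distinct values.
\end{proof}

\subsection{Existence of local optima}

Without overlap, problem \eqref{main} need not have a local minimum, and it is hard to tell whether it has one.

\begin{theorem}\label{thm:exist}
For rational data that need not overlap, it is NP-hard to decide whether \eqref{main} has a local minimum, even when \eqref{SG} holds.
\end{theorem}

\begin{proof}
Take a 3-SAT formula in which each clause has three distinct variables. For each variable $j$ create one feature and three signed samples, on which this feature equals $1,1,-1$. Associate the first sample with the literal $j$ and the third with its negation. For a clause $C$ with $n_+$ positive and $n_-$ negative literals, put $s_C=n_+/2+2n_-/3$. Create a feature that equals $1/(s_C-1/12)$ on the three samples associated with the literals of $C$. All other entries are zero. Take $\beta=1$ and $\zeta=1+\sum_i\|\bz_i\|^2$, so that \eqref{SG} holds and $\tau<\log2$.

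The derivative $\nabla_Cl$ is negative everywhere. By Theorem~\ref{thm:local}, all clause coordinates vanish at a local minimum. The loss is then $\sum_j(2\ell(\theta_j)+\ell(-\theta_j))$. Each summand has derivative $-1/2$ at $0$ and is minimized at $\log2$. So the condition on a variable coordinate is exactly $\theta_j\in\{0,\log2\}$, and we read $\log2$ as true.

The weight $\sigma(-\bz_i\T\bt)$ of the sample of a positive literal is $1/2$ if the literal is false and $1/3$ if it is true. For a negative literal these weights are $2/3$ and $1/2$. If $C$ has $n_C$ true literals, then
\[
|\nabla_Cl(\bt)|=\frac{s_C-n_C/6}{s_C-1/12},
\]
which is less than $\beta$ exactly when $n_C\ge1$. Hence the local minima are in bijection with the satisfying assignments.
\end{proof}

\section{A stepwise method}\label{sec:method}

In this section the data overlap. For $S\subseteq\{1,\ldots,d\}$, let $\bt(S)$ be the unique minimizer of $l$ among vectors supported in $S$.

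\subsection{Computing the unpenalized fits}

\begin{lemma}\label{lem:mle}
A rational vector supported in $S$ and within distance $\delta$ of $\bt(S)$ can be computed in time polynomial in the size of the data and $\log(1/\delta)$.
\end{lemma}

\begin{remark}
It is not enough to minimize $l$ to exponentially small error. For the signed samples $(1,0)$, $(1,0)$, $(-1,0)$, $(2^n,1)$, $(2^n,-1)$, the curvature in $\theta_2$ at the minimizer is doubly exponentially small in $n$. The proof therefore determines one margin at a time.
\end{remark}

\begin{proof}
Deleting features preserves overlap, so we may take $S=\{1,\ldots,d\}$ and write $\bt^\ast=\bt(S)$. Call a number \emph{moderate} if it is at most $2$ raised to a fixed polynomial in the input size. Since $\ell(u)\ge\max(-u,0)$, the set $\{l\le N\}$ lies in the polyhedron $\{{\bf Z}\bt\ge-N{\bf1}\}$. This polyhedron is bounded by overlap, and has moderate radius by Cramer's rule. As $l$ is Lipschitz and $l(\bt^\ast)\le N\log2$, we may shrink $\delta$ so that $\delta<1$ and $l\le N$ within distance $\delta$ of $\bt^\ast$.

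\emph{Step 1: stability.} Let $B$ index linearly independent samples, and let ${\bf t}\in\reals^B$. Denote by $\bt_B({\bf t})$ the minimizer of $l$ on $E=\{\bt:\bz_i\T\bt=t_i,\ i\in B\}$. Parametrize $E$ as ${\bf Pt}+{\bf K}\bv$, with rational matrices of polynomial size and ${\bf K}$ of full column rank. Implicit differentiation gives
\[
\frac{\partial\bt_B}{\partial{\bf t}}={\bf P}-{\bf K}({\bf A}\T{\bf WA})^{-1}{\bf A}\T{\bf WZP},\qquad{\bf A}={\bf ZK},
\]
where ${\bf W}$ is the positive diagonal matrix with entries $\ell''(\bz_i\T\bt_B)$. The second term is absent if $|B|=d$. For any ${\bf y}$, the vector $({\bf A}\T{\bf WA})^{-1}{\bf A}\T{\bf Wy}$ is a convex combination of the vectors ${\bf A}_J^{-1}{\bf y}_J$, where ${\bf A}_J$ runs over the nonsingular square submatrices formed by rows of ${\bf A}$ \cite{BT}. Thus $\bt_B$ has a moderate Lipschitz constant $\chi\ge1$, independent of $B$.

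Starting from $B=\emptyset$, we add one index per round and maintain $\|\bt_B({\bf t})-\bt^\ast\|\le|B|\delta/d$. When $|B|=d$, the set $E$ is a single rational point, which we return. Suppose that $|B|<d$, and put $\bt^\circ=\bt_B({\bf t})$. Let $I\ne\emptyset$ index the samples outside the span of those in $B$, and let $l_I$ be their total loss. The other margins are constant on $E$, so $\bt^\circ$ minimizes $l_I$ on $E$, with a value $V\in(0,N]$.

\emph{Step 2: relative accuracy.} For $\epsilon=2^{-P}$ we find a rational $\bt\in E$ with $l_I(\bt)\le(1+\epsilon)V$, in time polynomial in the input size and $P$. The convex function $\Lambda(\bt)=\log\sum_{i\in I}e^{-\bz_i\T\bt}$ satisfies
\[
\log(1+e^\Lambda)\le l_I\le e^\Lambda.
\]
Both $\Lambda$ and $l_I$ have moderate Lipschitz constants and can be evaluated to exponentially small additive error in polynomial time. The ellipsoid method \cite{GLS} therefore minimizes either one to such an error, on a ball in $E$ of moderate radius that contains $\bt^\circ$.

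First find $\bt\in E$ and a rational $\tilde\Lambda$ with $\Lambda(\bt)\le\tilde\Lambda\le\Lambda(\bt^\circ)+\epsilon/4$. With $a=e^{\tilde\Lambda-\epsilon/4}$ we have $V\ge\log(1+a)\ge a/(1+a)$. If $\tilde\Lambda\le-P-2$, then $a\le\epsilon/4$ and
\[
l_I(\bt)/V\le e^{\epsilon/4}(1+\epsilon/4)\le1+\epsilon.
\]
Otherwise $V\ge e^{-P-4}$, and it suffices to minimize $l_I$ to additive error $\epsilon e^{-P-4}$.

\emph{Step 3: one more margin.} Let $i\in I$ have the smallest margin $u=\bz_i\T\bt$, and put $u^\circ=\bz_i\T\bt^\circ$. Then $V/N\le\ell(u)\le2N$, so
\[
\ell''(u)=e^{-2\ell(u)}e^{-u}\ge e^{-2\ell(u)}\ell(u)\ge e^{-4N}V/N.
\]
By the optimality of $\bt^\circ$ on $E$, the gap $l_I(\bt)-V$ is the sum over $I$ of the nonnegative first order Taylor remainders of $\ell$. Keeping the $i$th and using $|\ell'''|\le\ell''$, we get
\[
\epsilon V\ge\int_{u^\circ}^u(u-s)\ell''(s)\,ds\ge\frac{\ell''(u)}{2e}\min(1,|u-u^\circ|)^2.
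\]
The factor $V$ cancels, so a polynomially large $P$ ensures $|u-u^\circ|\le\delta/(2d\chi)$. Round $u$ to the nearest multiple $t_i$ of $\delta/(d\chi)$, and add $i$ to $B$. Imposing the exact margin $u^\circ$ would leave $\bt^\circ$ unchanged. By Step 1, imposing $t_i$ moves it by at most $\delta/d$, as required.
\end{proof}

\subsection{The method and its complexity}

Suppose that $\kappa\le1$. Let $\xi$ be the smallest nonzero $|z_{ij}|$, and put
\begin{equation}\label{eta}
\eta=\frac14\max\Big\{1-\kappa,\ \frac1{16}\min\Big(1,\frac{\xi\tau}{16}\Big)^2\Big\}.
\end{equation}
The method is given in Table~\ref{alg}.

\begin{table}[h]
\caption{Stepwise method for $\kappa\le1$.}
\centering
\begin{tabular}{l}
\toprule
\textbf{Input}: overlapping data, $\beta$, $\zeta$.\\ \midrule
$S=\{1,\ldots,d\}$;\\
\textbf{Repeat}:\\
\quad compute $\tilde\bt,\tilde\bg$ with $\|\tilde\bt-\bt(S)\|_\infty\le\eta\tau/2$ and $\|\tilde\bg-\nabla l(\bt(S))\|_\infty\le\eta\beta/2$;\\
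\quad if some $j\in S$ has $|\tilde\theta_j|\le(1+\eta/2)\tau$, remove the first such $j$;\\
\quad otherwise, if some $j\notin S$ has $|\tilde g_j|\ge(1-\eta/2)\beta$, add the first such $j$;\\
\textbf{Until} $S$ is unchanged.\\
\textbf{Output}: $\bt(S)$, to the required accuracy.\\ \bottomrule
\end{tabular}
\label{alg}
\end{table}

\begin{theorem}\label{thm:easy}
For overlapping data with $\kappa\le1$, the method stops after at most $d/\eta$ changes of $S$, and the final $\bt(S)$ is a local minimum of \eqref{main}. Moreover, the following hold.
\begin{itemize}
\item If $\kappa<1$, there are at most $4d/(1-\kappa)$ changes, and \textsc{LocalMin} and \textsc{Critical} are solved in time polynomial in the input size and $1/(1-\kappa)$.
\item On instances with $\kappa\le1$, both tasks belong to PLS.
\end{itemize}
\end{theorem}

\begin{remark}
The start at the full model matters. Its loss is already minimal, so the total possible improvement is at most $d\lambda$, however small $\lambda$ is.
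\end{remark}

\begin{proof}
Fix $\bt$ and $j$, and let $D(t)=l(\bt+t\be_j)-l(\bt)-t\nabla_jl(\bt)$. With $u_i=\bz_i\T\bt$,
\[
D(\pm\tau)=\frac14\sum_iz_{ij}^2\int_0^\tau(\tau-s)\Big(1-\tanh^2\frac{u_i\pm sz_{ij}}2\Big)ds.
\]
If $z_{ij}\ne0$, then $|u_i\pm sz_{ij}|\ge\xi\tau/8$ on a subset of $[0,\tau/2]$ of length at least $\tau/4$. Using $\tanh s\ge\min(1,s)/2$ and \eqref{eta}, we obtain
\begin{equation}\label{D1}
D(\pm\tau)\le\kappa\lambda\Big(1-\frac14\tanh^2\frac{\xi\tau}{16}\Big)\le(1-4\eta)\lambda.
\end{equation}
The function $D$ is convex with minimum at $0$, and $|D'(t)|\le2\beta\zeta|t|$. Therefore
\begin{equation}\label{D2}
D(t)\le(1-4\eta)\lambda+(2\eta+\eta^2)\lambda\le(1-\eta)\lambda\qquad\mbox{for }|t|\le(1+\eta)\tau.
\end{equation}

Consider the potential $\Phi(S)=l(\bt(S))+\lambda|S|$. If $j$ is removed, then $|\theta_j(S)|\le(1+\eta)\tau$ and $\nabla_jl(\bt(S))=0$. By \eqref{D2}, setting this coordinate to zero raises the loss by at most $(1-\eta)\lambda$. If $j$ is added, then $|\nabla_jl(\bt(S))|\ge(1-\eta)\beta$. By \eqref{D1}, a step of length $\tau$ in this coordinate lowers the loss by at least
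\[
(1-\eta)\beta\tau-(1-4\eta)\lambda=(1+2\eta)\lambda.
\]
Refitting can only lower the loss, so each change reduces $\Phi$ by at least $\eta\lambda$. Initially $\Phi=\min l+d\lambda$, and always $\Phi\ge\min l$. Hence there are at most $d/\eta$ changes.

At termination, $|\theta_j(S)|>\tau$ for $j\in S$ and $|\nabla_jl(\bt(S))|<\beta$ for $j\notin S$. Theorem~\ref{thm:local} shows that $\bt(S)$ is a local minimum. The gradient of $l$ is Lipschitz, and $F'$ is Lipschitz on each open half line. So Lemma~\ref{lem:mle} implements each iteration in polynomial time, and it provides a final approximation supported in $S$ that solves both tasks.

For membership in PLS, take the sets $S$ as feasible solutions and one iteration as the neighborhood rule. As the cost, take a rational approximation of $\Phi(S)$ with error at most $\eta\lambda/4$, rounded to a fixed grid. The number $\eta$ has polynomial bit length, so all of these are computable in polynomial time. Every change lowers the cost, and thus the local optima of this search problem are the sets at which the method stops.
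\end{proof}

\section{Hardness at and above the threshold}\label{sec:hard}

In \eqref{split}, the function $\psi$ confines each coordinate to approximately $[0,1]$ if the other terms are small. We arrange that the curvature of the loss almost cancels that of the penalty on a subspace. What remains there is a quadratic program on a box.

\subsection{Realizing a quadratic function}

\begin{lemma}\label{lem:embed}
Let $\kappa\ge1$ and $\omega\in(0,1]$ be rational. Let $\bM$ be a rational symmetric $d\times d$ matrix with $M_{jj}=\kappa$ and $\sum_{k\ne j}|M_{jk}|\le\kappa-1/2$ for all $j$, and let $\bb$ be rational with $\|\bb\|_\infty\le2$. Put $\zeta=1/2$ and $\beta=1/\lceil1000\kappa^2d^5/\omega\rceil$. Then rational overlapping data satisfying \eqref{moments} can be constructed in polynomial time. Every $\beta\omega$-critical point $\bt$ has $\|\bt\|\le10d$, and there are $g_j\in\partial\psi(\theta_j)$ such that
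\begin{equation}\label{res}
\|\bg+(\bM-\bI)\bt+{\bf1}-\bb\|_\infty\le2\omega.
\end{equation}
If $\bt$ is critical, $\bg$ can be chosen so that this vector also has Euclidean norm at most $\omega\|\bt\|$.
\end{lemma}

\begin{proof}
Take one sample $2\beta\bb$. The matrix ${\bf W}=2\beta(\bM-\beta\bb\bb\T)$ has positive diagonal and is strictly diagonally dominant, because $4\beta d<1/2$. It is therefore a nonnegative rational combination of the matrices $\be_j\be_j\T$ and $(\be_j\pm\be_k)(\be_j\pm\be_k)\T$. Each coefficient $p/q=pq/q^2$ is a sum of polynomially many rational squares: expand $pq$ in binary, and note that a power of two is a square or twice a square. This gives ${\bf W}=\sum_s{\bf a}_s{\bf a}_s\T$ with rational ${\bf a}_s$. Add the samples $\pm{\bf a}_s$. Then \eqref{moments} holds, and the data overlap because the ${\bf a}_s$ span $\reals^d$.

Let $R(\bt)=\beta^{-1}\sum_ir(\bz_i\T\bt)$. Since $\sum_i\|\bz_i\|^2=4\beta\kappa d$,
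\begin{equation}\label{rem}
\|\nabla R(\bt)\|\le\frac{\|\bt\|^3}{48\beta}\sum_i\|\bz_i\|^4\le\frac{\beta\kappa^2d^2}3\|\bt\|^3\le\frac\omega3\Big(\frac{\|\bt\|}{10d}\Big)^3.
\end{equation}
We have $\nabla l(\bt)/\beta=\bM\bt-\bb+\nabla R(\bt)$ and $\bM\succeq\bI/2$. For every unit vector $\bv$ and every $t\ge10d$, the convexity of $l$ gives
\[
\bv\T\nabla l(t\bv)\ge\bv\T\nabla l(10d\,\bv)\ge\beta\big(5d-2\sqrt d-\tfrac13\big)>2\beta\sqrt d.
\]
A $\beta\omega$-critical point has $\|\nabla l\|_\infty\le2\beta$, so its norm is less than $10d$. The remaining claims follow from \eqref{split} and \eqref{rem}.
\end{proof}

\subsection{The case $\kappa=1$}

\begin{theorem}\label{thm:pls}
On instances with $\kappa=1$, \textsc{LocalMin} is PLS-complete. Hardness holds with features of equal norm and $\delta=\tau/3$.
\end{theorem}

\begin{proof}
Membership is part of Theorem~\ref{thm:easy}. For hardness, take an instance of (R1) with $d$ vertices and symmetric weights $a_{jk}$, not all zero, where $a_{jj}=0$. Put
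\[
T=3\sum_{j<k}a_{jk},\qquad Q_{jk}=\frac{2a_{jk}}T,\qquad c_j=-\frac1T\sum_ka_{jk}.
\]
For $\bw\in\{0,1\}^d$, the function $q(\bw)=\frac12\bw\T\bQ\bw+\bc\T\bw$ is $-1/T$ times the weight of the corresponding cut. Also $\sum_k|Q_{jk}|+|c_j|\le1$. Apply Lemma~\ref{lem:embed} with
\[
\epsilon=\frac1{15dT},\qquad\bM=\bI+\epsilon\bQ,\qquad\bb={\bf1}-\epsilon\bc,\qquad\omega=\epsilon^2.
\]

Let $\bt$ be a local minimum. By \eqref{res}, $|g_j+\epsilon(\bQ\bt+\bc)_j|\le2\epsilon^2$, and so $|g_j|\le12d\epsilon<1$. Theorem~\ref{thm:local} and \eqref{psi} now give $\theta_j\in\{0\}\cup(1,1+12d\epsilon]$. The indicator $\bw$ of the support of $\bt$ can be read off from any point within distance $1/3$ of $\bt$, and
\[
|g_j/\epsilon+(\bQ\bw+\bc)_j|\le14d\epsilon<1/T.
\]
We have $g_j\ge0$ if $w_j=1$, and $g_j\le0$ if $w_j=0$. Since $T(\bQ\bw+\bc)_j$ is an integer, $(\bQ\bw+\bc)_j$ is nonpositive in the first case and nonnegative in the second. As $q$ is affine in each variable, no single flip lowers $q$. The cut is locally optimal.
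\end{proof}

\subsection{The case $\kappa>1$}

\begin{theorem}\label{thm:hard}
Fix any rational $\kappa>1$. On instances with curvature ratio $\kappa$ and features of equal norm, the following hold.
\begin{itemize}
\item \textsc{Critical} is CLS-hard.
\item \textsc{LocalMin} is NP-hard, even with $\beta=1$, $\zeta=1/2$ and $\delta=1/3$.
\item It is coNP-hard to decide whether ${\bf0}$ is a local minimum.
\end{itemize}
\end{theorem}

\begin{remark}
The instances below satisfy $\|{\bf X}\|^2/(8\beta\zeta)=\|\bM\|\le3\kappa-2$, which tends to $1$ as $\kappa\to1$. So if $1/8$ in \eqref{SG} is replaced by any smaller constant, all three problems are hard.
\end{remark}

\begin{remark}
These are worst-case results. The instances for the last two claims have $\beta=\|\nabla l({\bf0})\|_\infty$, the boundary value that \cite[Theorem 4]{ShenGu} leaves undecided. The first claim concerns exponentially small $\delta$, and is compatible with running times polynomial in $1/\delta$.
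\end{remark}

\begin{proof}
\emph{Construction.} Let $\bQ$ be a rational symmetric $n\times n$ matrix and $\bc$ a rational vector with $\sum_k|Q_{jk}|+|c_j|\le1$ for all $j$. We use the standard device of tying each variable to a copy. Put $d=2n$ and $s=\kappa-1$, and choose a rational $\epsilon>0$ with
\[
\rho:=24d\epsilon(1+1/s)<1.
\]
In particular $\epsilon\le\min(s,1/2)$. Apply Lemma~\ref{lem:embed} with
\[
\bM=\begin{pmatrix}\kappa\bI&-s\bI+\epsilon\bQ\\-s\bI+\epsilon\bQ&\kappa\bI\end{pmatrix},\qquad
\bb={\bf1}-\epsilon\begin{pmatrix}\bc\\\bc\end{pmatrix},\qquad\omega=\epsilon^2.
\]
Let $\bt=(\bv,\bv')$ be $\beta\omega$-critical. By \eqref{res}, there are $g_j\in\partial\psi(v_j)$ and $g_j'\in\partial\psi(v_j')$ with
\begin{equation}\label{twin}
\begin{aligned}
|g_j+s(v_j-v_j')+\epsilon(\bQ\bv'+\bc)_j|&\le2\epsilon^2,\\
|g_j'-s(v_j-v_j')+\epsilon(\bQ\bv+\bc)_j|&\le2\epsilon^2.
\end{aligned}
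\end{equation}
Since $\|\bt\|\le10d$, both $|g_j+s(v_j-v_j')|$ and $|g_j'-s(v_j-v_j')|$ are at most $12d\epsilon$. The convexity of $\psi$ gives $(g_j-g_j')(v_j-v_j')\ge0$. Subtracting the two expressions, we find $s|v_j-v_j'|\le12d\epsilon$, and then $|g_j|,|g_j'|\le24d\epsilon$. With \eqref{psi}, this yields
\begin{equation}\label{box}
|v_j-v_j'|\le\rho,\qquad v_j,v_j'\in[0,1+\rho].
\end{equation}

\emph{Critical points.} Scale an instance of (R2) so that it has the above normalization. Set $w_j=0$ if $\min(v_j,v_j')=0$, set $w_j=1$ if $\max(v_j,v_j')\ge1$, and set $w_j=v_j$ otherwise. By \eqref{box} this is well defined, and $w_j$ is within $\rho$ of both $v_j$ and $v_j'$. Adding the two expressions in \eqref{twin}, we get
\[
\Big|\frac{g_j+g_j'}{2\epsilon}+(\bQ\bw+\bc)_j\Big|\le\rho+2\epsilon.
\]
If $w_j>0$, then $v_j,v_j'>0$ and $g_j+g_j'\ge0$. If $w_j<1$, then $v_j,v_j'<1$ and $g_j+g_j'\le0$. Thus $\bw$ is a $(\rho+2\epsilon)$-KKT point. Choosing $\epsilon$ of polynomial bit length with $\rho+2\epsilon\le\epsilon_0$ proves the first claim.

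\emph{Local minima.} Take a graph on $n$ vertices with adjacency matrix ${\bf A}$, and an integer $2\le K\le n$. Deciding whether its independence number $\alpha$ is at least $K$ is NP-complete. Use the construction with
\[
\bQ=\frac1{n^2}\Big[\big(K-\tfrac12\big)({\bf A}+\bI)-{\bf1}{\bf1}\T\Big],\qquad\bc={\bf0},\qquad\epsilon<\nu:=\frac1{2n^3}.
\]
By \eqref{box}, every critical point is entrywise nonnegative.

Suppose first that $\alpha<K$. By (R3), ${\bf p}\T\bQ{\bf p}\ge\nu\|{\bf p}\|^2$ for all ${\bf p}\ge{\bf0}$. Write a critical point as $\bt=({\bf p}+{\bf q},{\bf p}-{\bf q})$, so that ${\bf p}\ge{\bf0}$. As $\|\bQ\|\le1$ and $\epsilon\le s$,
\[
\bt\T(\bM-\bI)\bt=4s\|{\bf q}\|^2+2\epsilon\big({\bf p}\T\bQ{\bf p}-{\bf q}\T\bQ{\bf q}\big)\ge\epsilon\nu\|\bt\|^2.
\]
On the other hand, the vector $\bg$ of Lemma~\ref{lem:embed} satisfies $\bt\T\bg\ge0$, so the last claim of that lemma gives $\bt\T(\bM-\bI)\bt\le\epsilon^2\|\bt\|^2$. Hence $\bt={\bf0}$. Since $f$ has a minimizer, ${\bf0}$ is its only local minimum.

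Suppose next that $\alpha\ge K$. Let $\bw\ge{\bf0}$ be a nonzero vector in $\reals^d$. Because $\bb={\bf1}$, as long as $t\bw\in[0,1]^d$ we have
\[
\phi(t):=f(t\bw)=N\log2+\sum_i\log\cosh\frac{t\,\bz_i\T\bw}2-\frac\beta2t^2\|\bw\|^2.
\]
Thus $\phi'(0)=0$. Moreover $\phi''$ is strictly decreasing, since some $\bz_i\T\bw$ is nonzero. If $\bw$ were a local minimum with $\|\bw\|_\infty<1$, then $\phi'(1)=0$, and Rolle's theorem would give $\phi''(1)<0$, a contradiction. The origin is not a local minimum either. Indeed, if ${\bf p}$ is the indicator of an independent set of size $K$ and $\bw=({\bf p},{\bf p})$, then
\[
\phi''(0)=\beta\,\bw\T(\bM-\bI)\bw=2\beta\epsilon\,{\bf p}\T\bQ{\bf p}=-\beta\epsilon K/n^2<0.
\]
So every local minimum has $\|\bt\|_\infty\ge1$.

It follows that ${\bf0}$ is a local minimum exactly when $\alpha<K$, and that any point within distance $1/3$ of a local minimum decides which case holds. Finally, $1/\epsilon$ and the integer $1/\beta$ can be taken polynomial in $n$. Repeating each sample $1/\beta$ times and replacing $\beta$ by $1$ multiplies $f$ by a constant and preserves $\kappa$.
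\end{proof}

\section{Conclusion and future work}

We have determined the complexity of approximating a local minimum of MCP regularized logistic regression on overlapping data, for every fixed rational curvature ratio. It is polynomial below $1$, PLS-complete at $1$, and NP-hard above $1$. The same threshold governs the test for local optimality and the number of locally optimal values. Weakening the nonconvexity therefore does not help in the worst case, while strengthening it does.

One entry of Table~\ref{tab:summary} is only an upper bound: we have not determined whether \textsc{Critical} is CLS-hard at $\kappa=1$. It would also be of interest to find the corresponding thresholds for other weakly convex penalties, and to study $\kappa>1$ for randomly perturbed data.

\end{document}
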